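\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amsfonts,amsthm,amssymb}
\usepackage{algorithm}
\usepackage{algorithmic}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\x}{\mathbf{x}}
\newcommand{\y}{\mathbf{y}}
\newcommand{\g}{\mathbf{g}}

\title{Optimal Last-Iterate Rates for Decentralized Asynchronous Non-convex Stochastic Optimization on Directed Graphs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Agents in a network often have to act on their current decision variables while an optimization method is still running. We consider agents on a directed graph that minimize an average of non-convex functions from noisy gradients, with asynchronous activations and delayed messages. Existing rates for this problem bound time averages of the error. We give a randomized algorithm that controls stationarity and consensus at every iteration $k$. Its expected merit is $O(k^{-2/3})$ if the samples are smooth and each can be evaluated at two points, and $O(k^{-1/2})$ otherwise. We also determine the optimal rate in every $L^p$ norm. These exponents persist up to $p=3/2$ and $p=2$, respectively. For larger $p$ the optimal rate is $(\tau/(k\log k))^{1/p}$, where $\tau$ is the latency of the network. This slowdown is caused by asynchrony. Deterministic algorithms admit no uniform last-iterate rate, even with exact gradients.
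\end{abstract}

\section{Introduction}
We study the problem
\begin{equation}\label{eq:prob}
\min_{\x\in\mathbb{R}^n} F(\x)\triangleq\frac1m\sum_{i=1}^m f_i(\x),\qquad f_i(\x)=\E_\xi[f_i(\x,\xi)],
\end{equation}
where each $f_i$ is differentiable and possibly nonconvex, and only agent $i$ can sample its gradients. The agents are the vertices of a digraph $\mathcal G=(\mathcal V,\mathcal E)$, and $(j,i)\in\mathcal E$ means that $i$ can read what $j$ posts. One agent acts in each iteration. Every agent acts at least once in any $T$ consecutive iterations, and what it reads is at most $D$ iterations old.

We impose the following conditions on the problem.
\begin{assumption}\label{as:problem}
\begin{enumerate}
\item $\nabla F$ is $L$-Lipschitz and $F(\mathbf 0)-\inf F\le\Delta$, where $L,\Delta>0$.
\item $\mathcal G$ is strongly connected, and its diameter is at most the integer $\delta\ge1$.
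\end{enumerate}
\end{assumption}

We call $\tau\triangleq\delta(T+D)$ the latency. If $\x_i^k$ is the decision variable of agent $i$ at the start of iteration $k$, the consensus error and the merit of the network are
\begin{equation}\label{eq:merit}
E_c^k\triangleq L^2\max_{i,j}\|\x_i^k-\x_j^k\|^2,\qquad
U^k\triangleq\max_i\|\nabla F(\x_i^k)\|^2+E_c^k .
\end{equation}
We ask how small $U^k$ can be made at every $k$ by a method that is given no horizon. For a real random variable $X$ we write $\|X\|_p=(\E|X|^p)^{1/p}$.

\textbf{Previous Works} Kungurtsev, Morafah, Javidi and Scutari~\cite{kmjs} analyze a stochastic version of the gradient tracking method of~\cite{tian} in this model, for smooth samples with bounded variance. Their merit function $M^k$ controls the two terms of~\eqref{eq:merit} through a tracking variable. The proof of their main theorem gives $\sum_k\gamma^kM^k<\infty$ for small square-summable stepsizes $\gamma^k$, and hence ergodic rates arbitrarily close to $k^{-1/2}$. Their corollary also asserts rates for the individual terms, namely $M^k=o(k^{-(1-\alpha)})$ for $\gamma^k=k^{-\alpha}$, $\alpha\in(1/2,1]$, and $o(1/k)$ for consensus. Summability does not imply such rates, and Proposition~\ref{pr:gd} shows that the first assertion fails when $\alpha<1$.

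Later work sharpened the ergodic guarantee. R-FAST~\cite{rfast} attains $O(k^{-1/2})$ under weaker connectivity. Amelie SGD~\cite{amelie} sums minibatches over spanning trees and has optimal time complexity under bounded variance. On synchronous digraphs, variance reduction gives $O(k^{-2/3})$~\cite{pushasgd}, with linear speedup in~\cite{aspp}. Both exponents match the centralized lower bounds of~\cite{arjevani}. These results bound an average over iterations, or the error of a selected iterate.

The last iterate of SGD has no dimension-free nonconvex guarantee~\cite{drori}. A single machine can avoid this difficulty by reporting a random or validated iterate~\cite{ghadimi}, and it can do so without a horizon~\cite{jiang}. This does not control~\eqref{eq:merit}. Successive reported points may be far apart, and asynchronous agents cannot switch between them at the same instant. We know of no valid earlier rate for $\E U^k$ in this setting.

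\textbf{Contributions} Let $\sigma^2$ bound the variance. In Case~I each sample is evaluated at one point, and we set $\theta=1/2$. In Case~II the samples are mean-square smooth and each may be evaluated at two points, and we set $\theta=2/3$. Define
\begin{equation}\label{eq:R}
R(k)\triangleq L\Delta\Big(\frac{ST}{mk}\Big)^{\theta},\qquad
S\triangleq\begin{cases}\sigma^2/(L\Delta)&\text{in Case I},\\ \sigma^2/(L\Delta)+\sigma/\sqrt{L\Delta}&\text{in Case II}.\end{cases}
\end{equation}
\begin{enumerate}
\item We give an algorithm with $\E U^k\le C(R(k)+L\Delta\tau/k)$ for every $k\ge1$, where $C$ is an absolute constant (Theorem~\ref{th:conv}). It also has, for the merit~\eqref{eq:merit}, the summability proved in~\cite{kmjs} and the termwise rates asserted there (Corollary~\ref{co:rates}).
\item We determine the optimal order of $\|U^k\|_p$ for every $p\ge1$. It is $k^{-\theta}$ for $p\le1/\theta$, and $L\Delta(\tau/(k\log k))^{1/p}$ for $p>1/\theta$ (Corollary~\ref{co:opt}). If the agents could update simultaneously, it would be $k^{-\theta}$ for every $p$.
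\item We show that no deterministic algorithm has a uniform last-iterate rate, even with exact gradients (Theorem~\ref{th:lower}). In particular, retuning the methods of~\cite{kmjs,rfast} cannot give these results.
\end{enumerate}

The construction uses several known tools. These are synchronizers and tree summation~\cite{awerbuch,amelie}, recursive gradient estimates~\cite{sarah,spider} with batches proportional to the squared step~\cite{secondorder}, median selection~\cite{ny,hsu}, validation~\cite{ghadimi,jiang}, and a success/failure potential as in stochastic trust-region methods~\cite{blanchet}. Choosing a switching time at random is an idea from the coordinated attack problem~\cite{varghese}. The lower bound combines a hidden bump on the line~\cite{chewi} with the shifting argument of clock synchronization~\cite{lundelius}.

\section{Algorithm}
Algorithm~\ref{alg:main} separates exploration from the decision variable. An auxiliary sequence $\y_0=\mathbf 0,\y_1,\dots$, the \emph{scout}, takes stochastic gradient steps, and some of its points are certified to have small gradient. The decision variable rests at a certified point. At a random time it retraces the scout's path to a newer one. Retracing keeps the total error of the trip bounded, and the random departure spreads this error over many iterations.

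The inputs are $p\ge1$ and $\eta\ge0$, together with the constants in Assumptions~\ref{as:problem} and~\ref{as:alg}. Set
\[
q=2\lceil p\rceil,\quad J=2q+1,\quad \Gamma=L\Delta,\quad B=\lceil\tau/T\rceil,\quad b=mB,\quad \mu=S/b,\quad
\phi(a)=a+\Gamma(\mu a/\Gamma)^\theta .
\]
An integer $A$, depending only on $p$, is fixed after Lemma~\ref{le:error}. The agents share a random seed, which supplies independent draws in (S3) and (S4). The \emph{median} of $J$ vectors is the one whose $(q+1)$-th smallest distance to the list, itself included, is least. Ties are broken by index.

\texttt{(S1) Rounds:} Each agent passes through rounds $t=0,1,\dots$. Every round has a common \emph{request}, which is a point $\y$ or, in Case~II, possibly a pair $(\y,\y')$. In $JAB$ activations, agent $i$ forms $J$ averages of $\nabla f_i(\y,\xi)$, or of $\nabla f_i(\y',\xi)-\nabla f_i(\y,\xi)$, over $AB$ fresh samples each. These are summed along a fixed shortest-path tree directed towards a root. The root divides by $m$ and posts the resulting $J$ vectors, the \emph{output} of the round. An agent that obtains the output of its current round posts it and enters the next round. It retains its posts from the current and the previous round.

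The remaining steps are functions of the outputs and the seed, so all agents carry them out identically.

\texttt{(S2) Scout:} Rounds are grouped into epochs $r=0,1,\dots$. Epoch $r$ has exactly $15K_r$ rounds, where $K_r=2^r(1+\lfloor\mu\rfloor)$. Rounds that are not needed are run with a dummy request. The epoch has a budget $w_r$, with $w_0=\Gamma$, and parameters
\[
a_r=\frac{w_r}{K_r},\quad \lambda_r=\phi(a_r),\quad N_r=\Big\lceil\frac{w_r}{\lambda_r}\Big\rceil,\quad
\nu_r=\Big\lceil\frac{K_r}{N_r}\Big\rceil,\quad
\ell_r=\begin{cases}1&\text{in Case I},\\ b\nu_r&\text{in Case II}.\end{cases}
\]
Let $\y_{s_r}$ be the end of the path when the epoch begins. For $s=s_r,\dots,s_r+N_r-1$, form estimates $\g_s^1,\dots,\g_s^J$ as follows.
\begin{itemize}
\item If $\ell_r$ divides $s-s_r$, then $\g_s^j$ is the average of the $j$-th outputs of $1+\lfloor\sigma^2/(b\lambda_r)\rfloor$ rounds with request $\y_s$.
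\item Otherwise, $\g_s^j$ is $\g_{s-1}^j$ plus the average of the $j$-th outputs of $1+\lfloor\nu_r\|\g_{s-1}\|^2/\lambda_r\rfloor$ rounds with request $(\y_{s-1},\y_s)$.
\end{itemize}
Let $\g_s$ be their median, and set $\y_{s+1}=\y_s-\g_s/L$. If now $\sum_{u=s_r}^{s}\|\g_u\|^2>w_r$, the epoch is \emph{aborted} and takes no further steps. The steps already taken remain on the path.

\texttt{(S3) Certification:} If the epoch is not aborted, draw $s$ uniformly from $\{s_r,\dots,s_r+N_r-1\}$. Run $K_r$ rounds with request $\y_s$, average the $j$-th outputs for each $j$, and let $\g'_r$ be the median. The epoch \emph{succeeds} if it is not aborted and $\|\g'_r\|^2\le\lambda_r$, and it \emph{fails} otherwise. With $c_0=0$, set
\[
(w_{r+1},c_{r+1})=\begin{cases}(\tfrac45w_r,\ s)&\text{after a success},\\ (2w_r,\ c_r)&\text{after a failure}.\end{cases}
\]
Thus $\y_{c_r}$ is the latest point certified before epoch $r$, or $\mathbf 0$ if there is none.

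\texttt{(S4) Walk:} An agent in round $t$ has decision variable $\bar\x^t$, where $\bar\x^0=\mathbf 0$. Partition the epochs into groups $[\rho_v,\rho_{v+1})$, where
\[
\rho_0=0,\qquad \rho_{v+1}=\rho_v+1+\lfloor\eta\rho_v\rfloor .
\]
In each group draw one epoch $r$ uniformly, and then an offset uniformly from $\{0,\dots,K_r-1\}$. After that many rounds of epoch $r$, the sequence $\bar\x^t$ advances along the scout's path by one step per round until it reaches index $c_r$. In all other rounds $\bar\x^{t+1}=\bar\x^t$.

\begin{algorithm}[h]
\caption{\textbf{Asynchronous Scout and Walk} (agent $i$)}
\label{alg:main}
\begin{algorithmic}
\STATE \textbf{Initialization:} $t=0$, $\x_i=\y_0=\mathbf 0$, $w_0=\Gamma$, $c_0=0$.
\FOR{each activation}
\STATE \texttt{(S1)} If fewer than $JAB$ oracle calls were made in round $t$, make one.
\STATE \texttt{(S1)} Once all calls are made and the sums of all children are read, post the partial sum. The root posts the output.
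\IF{the output of round $t$ is available}
\STATE Post it, and advance \texttt{(S2)} and \texttt{(S3)} to obtain the next request.
\STATE \texttt{(S4)} Set $\x_i=\bar\x^{t+1}$ and $t\leftarrow t+1$.
\ENDIF
\ENDFOR
\end{algorithmic}
\end{algorithm}

The method never uses the global counter $k$. Compared with~\cite{kmjs}, it additionally needs a summation tree, a shared seed, bounds on $\sigma$ and $\Delta$, and memory for the part of the path that has not yet been walked.

The schedule and the oracle satisfy the following conditions.
\begin{assumption}\label{as:alg}
\begin{enumerate}
\item In iteration $k$, agent $i^k$ reads from each in-neighbor a state whose index lies in $[k-D,k]$. The indices read along an edge do not decrease, and negative indices refer to the initial state.
\item Every agent is active in any $T$ consecutive iterations. Here $T\ge1$ and $D\ge0$ are integers.
\item The activations and delays are independent of the samples and the seed. We condition on them throughout.
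\item An activation allows one oracle call, with a fresh independent sample $\xi$. For all $i$ and $\x$,
\[
\E\nabla f_i(\x,\xi)=\nabla f_i(\x),\qquad \E\|\nabla f_i(\x,\xi)-\nabla f_i(\x)\|^2\le\sigma^2 .
\]
In Case~I the call returns $\nabla f_i(\cdot,\xi)$ at one point. In Case~II it does so at two points, and $\E\|\nabla f_i(\x,\xi)-\nabla f_i(\y,\xi)\|^2\le L^2\|\x-\y\|^2$ for all $\x,\y$.
\end{enumerate}
\end{assumption}
The $L_i$-smooth samples assumed in~\cite{kmjs} satisfy the last inequality with $L=\max_iL_i$.

\section{Convergence}
We first bound the length of a round and the total error along the scout's path. The main theorem then follows by averaging over the departure time of the walk. In this section $C$ denotes constants that depend only on $p$.

\subsection{Preliminaries}
Let $k_t$ be the first index at which every agent has entered round $t$, so that $k_0=0$.

\begin{lemma}\label{le:round}
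The indices $k_t$ do not depend on the samples or the seed, and $k_{t+1}-k_t\le C_1\tau$ with $C_1=2JA+2$. If $k_t\le k<k_{t+1}$, then $\x_i^k\in\{\bar\x^t,\bar\x^{t+1}\}$ for all $i$.
\end{lemma}
\begin{proof}
All rounds have the same pattern of calls and messages, which gives the first claim. No agent enters round $t+2$ before all have contributed to round $t+1$. This gives the last claim, and shows that the posts of round $t$ are retained until $k_{t+1}$.

A retained post is read by every out-neighbor within $T+D$ iterations. All calls of round $t$ are complete by $k_t+JABT$. The sums then reach the root in at most $\delta$ hops, and the output reaches every agent in at most $\delta$ more. Since $BT\le2\tau$, the bound follows.
\end{proof}

\begin{lemma}\label{le:param}
The sequence $\lambda_r$ is nonincreasing, $\lambda_0\ge\Gamma$, and $\lambda_r\le\frac52\lambda_{r+1}$. Moreover,
\begin{equation}\label{eq:param}
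w_r\le N_r\lambda_r\le3w_r,\qquad N_r\le K_r,\qquad \frac{\sigma^2}{bK_r}\le(0.93)^r\lambda_r .
\end{equation}
Steps (S2)--(S4) fit within the $15K_r$ rounds of epoch $r$.
\end{lemma}
\begin{proof}
If $j\le r$ epochs succeeded before epoch $r$, then $a_r=(\Gamma/K_0)(2/5)^j$ and $w_r\ge\Gamma(4/5)^j$. The function $\phi$ is increasing, and $\phi(\frac52a)\le\frac52\phi(a)$. Since $\mu<K_0\le1+\mu$, we have $\lambda_0\ge\Gamma(1+\mu)/K_0\ge\Gamma$. This proves the first sentence.

Next, $a_r\le\lambda_r\le a_r+\Gamma(2/5)^{j/2}\le2w_r$, which gives the first two relations in~\eqref{eq:param}. The third follows from
\[
\frac{\sigma^2}{bK_r}\le\Gamma\Big(\frac{\mu}{K_0}\Big)^\theta2^{-r},\qquad
\lambda_r\ge\Gamma\Big(\frac{\mu}{K_0}\Big)^\theta\Big(\frac25\Big)^{2r/3},\qquad
\frac12\Big(\frac52\Big)^{2/3}<0.93 .
\]

We now count rounds, dropping the index $r$. By the abort rule, pair requests use at most $N+\nu w/\lambda\le N+\nu N\le3K$ rounds. Point requests in (S2) use at most $N+\lceil N/\ell\rceil\sigma^2/(b\lambda)$ rounds. In Case~I we have $\lambda^2\ge\sigma^2a/b$, so the second term is at most $3Ka\sigma^2/(b\lambda^2)\le3K$. In Case~II we have $\lambda^3\ge\sigma^2a^2/b^2$, so it is at most
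\[
\Big(1+\frac{N^2}{bK}\Big)\frac{\sigma^2}{b\lambda}\le K+\frac{9Ka^2\sigma^2}{b^2\lambda^3}\le10K .
\]
With the $K$ rounds of (S3), the total is at most $15K$. The walk runs concurrently and has at most $\sum_{j<r}N_j<K_r$ steps, so it ends within the first $2K_r$ rounds.
\end{proof}

Define the squared errors $e_s=\|\g_s-\nabla F(\y_s)\|^2$ and $e'_r=\|\g'_r-\nabla F(\y_s)\|^2$, where in the latter $s$ is the index drawn in (S3). Within an epoch, a step or test that is not performed counts as having error zero. We write $\|\cdot\|_{q,r}$ for the $L^q$ norm conditional on the history before epoch $r$.

\begin{lemma}\label{le:error}
There is a constant $C_2$, depending only on $q$, such that each of the $N_r$ possible steps of epoch $r$ satisfies $\|e_s\|_{q,r}\le C_2\lambda_r/A$. Also, $\|e'_r\|_{q,r}\le C_2(0.93)^r\lambda_r/A$.
\end{lemma}
\begin{proof}
Condition on the history before epoch $r$. Given the past, the $J$ outputs of a round are independent and unbiased. Their variance is at most $\sigma^2/(Ab)$ for a point and $L^2\|\y-\y'\|^2/(Ab)$ for a pair.

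Put $\zeta_s^j=\g_s^j-\nabla F(\y_s)$. At a step that uses point requests, the $\zeta_s^j$ are conditionally independent with second moment at most $\lambda_r/A$. At any other step, the increments $\zeta_s^j-\zeta_{s-1}^j$ are conditionally independent and centered. Since $L\|\y_s-\y_{s-1}\|=\|\g_{s-1}\|$, their variance is at most $\lambda_r/(A\ell_r)$. Hence, for a set $I$ of $q+1$ indices and any constant $z\ge0$,
\[
\E\Big[\prod_{j\in I}(\|\zeta_s^j\|^2+z)\,\Big|\,\text{past}\Big]\le\prod_{j\in I}\Big(\|\zeta_{s-1}^j\|^2+z+\frac{\lambda_r}{A\ell_r}\Big).
\]
Whether a step is performed is decided by the past. Iterating back to the last step with point requests therefore gives
\[
\E\Big[\mathbf 1\{\text{step $s$ is performed}\}\prod_{j\in I}\|\zeta_s^j\|^2\Big]\le(2\lambda_r/A)^{q+1}.
\]

Suppose that $q+1$ of the estimates lie within distance $\sqrt u$ of $\nabla F(\y_s)$. Then the median is within $2\sqrt u$ of $q+1$ estimates. Two subsets of size $q+1$ must intersect, so $e_s\le9u$. Thus $e_s>9u$ forces $\|\zeta_s^j\|^2>u$ for $q+1$ indices, and
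\[
\Prob(e_s>9u)\le2^J\big(2\lambda_r/(Au)\big)^{q+1}.
\]
Integrating this tail proves the first bound. In (S3) the $J$ estimates are conditionally independent with variance at most $\sigma^2/(AbK_r)$. The same argument and~\eqref{eq:param} prove the second bound.
\end{proof}

We now fix $\epsilon=24^{-q}/9$ and $A=\lceil660\,C_2/\epsilon\rceil$. Define
\[
\Xi=\sum_{r\ge0}w_r+\sum_{s\ge0}\big(\|\g_s\|^2+e_s\big),\qquad Z=\sum_{r\ge0}\frac{e'_r}{\lambda_r}.
\]

\begin{lemma}\label{le:energy}
We have $\|\Xi\|_q\le C\Gamma$ and $\|Z\|_q\le1$. For every $r$,
\begin{equation}\label{eq:cert}
\|\nabla F(\y_{c_r})\|^2\le5(1+Z)\lambda_r .
\end{equation}
\end{lemma}
\begin{proof}
Let $G_r$ and $V_r$ be the sums of $\|\g_s\|^2$ and of $e_s$ over epoch $r$, and let $P_r=L(F(\y_{s_r})-\inf F)$. By smoothness,
\[
L\big(F(\y_{s+1})-F(\y_s)\big)\le-\tfrac12\|\g_s\|^2+\sqrt{e_s}\,\|\g_s\|\le-\tfrac14\|\g_s\|^2+e_s .
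\]
Thus $P_{r+1}\le P_r-G_r/4+V_r$. Lemma~\ref{le:error} and~\eqref{eq:param} give $\|V_r\|_{q,r}\le\epsilon w_r/220$.

Let $\mathcal B_r$ be the event that epoch $r$ fails and $G_r\le\epsilon w_r$. On this event the epoch is not aborted, and the index drawn in (S3) satisfies $\lambda_r<3(\|\g_s\|^2+e_s+e'_r)$. That index is uniform and $N_r\lambda_r\ge w_r$. Markov's inequality therefore bounds the conditional probability of $\mathcal B_r$ by $3(\epsilon+\epsilon+\epsilon)=24^{-q}$. Also,
\[
w_{r+1}\le\tfrac45w_r+\tfrac65\big(G_r/\epsilon+w_r\mathbf 1_{\mathcal B_r}\big).
\]

Consider the nonnegative potential
\[
X_r=w_r+\frac{10}{\epsilon}P_r+\sum_{j<r}\Big(\frac{w_j}{10}+G_j+V_j\Big).
\]
In the resulting bound on $X_{r+1}-X_r$, the coefficient of $G_r$ is $1+(\frac65-\frac52)/\epsilon<0$. Hence
\[
X_{r+1}\le\Big(X_r-\frac{w_r}{10}\Big)+\frac65w_r\mathbf 1_{\mathcal B_r}+\frac{11}{\epsilon}V_r .
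\]
The term in parentheses is nonnegative and is known before epoch $r$. Each of the other two terms has conditional $L^q$ norm at most $w_r/20$. Minkowski's inequality gives $\|X_{r+1}\|_{q,r}\le X_r$, so $\|X_r\|_q\le X_0\le(1+10/\epsilon)\Gamma$ for all $r$. Monotone convergence yields $\|\Xi\|_q\le10X_0$.

Lemma~\ref{le:error} gives $\|Z\|_q\le(\epsilon/660)\sum_r(0.93)^r\le1$. If the last success before epoch $r$ was epoch $j$, then $\lambda_r=\lambda_{j+1}$, and
\[
\|\nabla F(\y_{c_r})\|^2\le2\lambda_j+2e'_j\le2(1+Z)\lambda_j\le5(1+Z)\lambda_r .
\]
If there was no success, then $\lambda_r=\lambda_0\ge\Gamma$, while $\|\nabla F(\mathbf 0)\|^2\le2\Gamma$ by smoothness.
\end{proof}

\subsection{Convergence Theory}

\begin{theorem}\label{th:conv}
Let Assumptions~\ref{as:problem} and~\ref{as:alg} hold, and let $p\ge1$. There is a constant $C$, depending only on $p$, for which Algorithm~\ref{alg:main} satisfies the following.
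\begin{enumerate}
\item[(a)] With $\eta=0$, for every $k\ge1$,
\[
\|U^k\|_p\le C\Big[R(k)+L\Delta\Big(\frac\tau k\Big)^{1/p}\Big].
\]
\item[(b)] If $p>1/\theta$ and $\eta=(p\theta)^{1/4}-1$, then for every $k\ge k_*$,
\[
\|U^k\|_p\le CL\Delta\Big(\frac{\tau}{k\log k}\Big)^{1/p},
\]
where $k_*$ depends only on $p$, $\tau$ and $\mu$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix $k$, and let $k_t\le k<k_{t+1}$. Suppose that round $t$ lies in epoch $r$ and that $r\in[\rho_v,\rho_{v+1})$. Put $M=\rho_{v+1}-\rho_v$ and $r^-=\rho_{v-1}$, with $r^-=0$ if $v=0$. By Lemma~\ref{le:round}, these indices are deterministic. Epochs $0,\dots,r$ contain fewer than $30K_r$ rounds, so
\begin{equation}\label{eq:Kr}
K_r\ge\frac{k}{30C_1\tau}.
\end{equation}

If the walk takes no step in round $t$, all agents hold the same point $\y_{c_j}$, for some $j\in[r^-,r]$. Then $E_c^k=0$, and $U^k\le5(1+Z)\lambda_{r^-}$ by~\eqref{eq:cert} and monotonicity of $\lambda_j$.

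If the walk steps from $\y_s$ to $\y_{s+1}$ in round $t$, then $c_{r^-}\le s<c_r$ and every agent holds one of these two points. The gradient at both has norm at most $2\|\g_s\|+\sqrt{e_s}$, and $E_c^k\le\|\g_s\|^2$. Hence $U^k\le6(\|\g_s\|^2+e_s)$.

Steps (S2) and (S3) do not depend on the draws in (S4). Condition on the entire run of (S2)--(S3) and on the draws of the earlier groups. A given step $s$ is then taken in round $t$ only if group $v$ draws epoch $r$ and one particular offset. This has probability at most $1/(MK_r)$. Put
\[
H_r=\sum_{c_{r^-}\le s<c_r}\big(\|\g_s\|^2+e_s\big)\le\Xi .
\]
Summing over $s$, and using $\sum z_s^p\le(\sum z_s)^p$ for $z_s\ge0$, we obtain
\begin{equation}\label{eq:key}
\|U^k\|_p\le5\|(1+Z)\lambda_{r^-}\|_p+\frac{6\|H_r\|_p}{(MK_r)^{1/p}},\qquad
\E E_c^k\le\frac{\E H_r}{MK_r}.
\end{equation}
Since $q\ge2p$, H\"older's and Jensen's inequalities give, for every $j$,
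\begin{equation}\label{eq:rest}
\|(1+Z)\lambda_j\|_p\le2\|\lambda_j\|_q\le2\phi\Big(\frac{\|w_j\|_q}{K_j}\Big)\le C\Gamma\Big[\frac1{K_j}+\Big(\frac{\mu}{K_j}\Big)^\theta\Big].
\end{equation}
Here we used Lemma~\ref{le:energy}, which also gives $\|H_r\|_p\le C\Gamma$.

For (a), we have $M=1$ and $K_{r^-}\ge K_r/2$. Therefore $\|U^k\|_p\le C\Gamma[(\mu/K_r)^\theta+K_r^{-1/p}]$. The claim follows from~\eqref{eq:Kr} and $\mu\tau\le ST/m$.

For (b), the definition of the groups gives $r\le(1+\eta)\rho_v\le(1+\eta)^2(r^-+1)$ and $M\ge\eta\rho_v\ge\eta r/(1+\eta)$. Since $\mu\le K_0$, the first term in~\eqref{eq:key} is at most
\[
C\Gamma2^{-\theta r^-}\le C\Gamma2^{-r\sqrt{\theta/p}}\le C\Gamma(\tau K_0/k)^{\sqrt{\theta/p}}.
\]
As $\sqrt{\theta/p}>1/p$, this is below the stated bound for large $k$. By~\eqref{eq:Kr}, we also have $r\ge\log k$ for large $k$, and so $MK_r\ge k\log k/(C\tau)$. Both thresholds on $k$ depend only on $p$, $\tau$ and $K_0$.
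\end{proof}

\begin{corollary}\label{co:rates}
Take $p=1$ and $\eta=0$. For every fixed problem and schedule,
\[
\E U^k=o(k^{-\theta}),\qquad \E E_c^k=o(1/k),\qquad \sum_k\E E_c^k<\infty,\qquad U^k\to0\ \text{almost surely}.
\]
Moreover, $\sum_k\gamma^k\,\E U^k<\infty$ for every nonnegative square-summable sequence $\{\gamma^k\}$.
\end{corollary}
\begin{proof}
The series defining $\Xi$ converge almost surely and $c_r$ is nondecreasing. Thus $w_r\to0$ and $H_r\to0$ almost surely, and in $L^q$ by domination. The two rates follow from~\eqref{eq:Kr}--\eqref{eq:rest}. The preceding proof also shows that $U^k\le5(1+Z)\lambda_{r^-}+6H_r$, which tends to zero almost surely. Each step of the path is walked at most once, so $\sum_kE_c^k\le C_1\tau\Xi$.

Finally, $a_r\le\Gamma$ and $\mu a_r\le\Gamma$ imply $K_r\lambda_r^2\le2\Gamma(1+\mu)w_r$. Epoch $r$ covers at most $15C_1\tau K_r$ iterations. By~\eqref{eq:key} and the first inequality in~\eqref{eq:rest}, with $q=2$,
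\[
\sum_k(\E U^k)^2\le C\tau\sum_r\Big(\Gamma(1+\mu)\,\E w_r+\frac{\Gamma^2}{K_r}\Big)<\infty .
\]
The last claim follows from the Cauchy--Schwarz inequality.
\end{proof}

If all agents could overwrite their decision variables at one instant, they could jump to $\y_{c_r}$ at the start of epoch $r$. By~\eqref{eq:cert} and~\eqref{eq:rest}, this would give $\|U^k\|_p\le C(R(k)+L\Delta\tau/k)$ for every $p$. We next show that asynchronous agents cannot achieve this.

\section{Lower Bounds}
With one agent and exact gradients, the method of~\cite{kmjs} is gradient descent. It has no polynomial last-iterate rate, even on a fixed problem.

\begin{proposition}\label{pr:gd}
There is a function $F:\mathbb R\to\mathbb R$, bounded below and with $1$-Lipschitz derivative, that has the following property. If $\gamma^k\in(0,1]$, $\sum_k\gamma^k=\infty$, $x^0=0$ and $x^{k+1}=x^k-\gamma^kF'(x^k)$, then $k^aF'(x^k)^2$ is unbounded for every $a>0$.
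\end{proposition}
\begin{proof}
For $j\ge0$, let $-F'$ equal $2^{-j}$ on $[4j,4j+1]$ and $2^{-j^2}$ on $[4j+2,4j+3]$. Let it equal $1$ on $(-\infty,0]$ and be affine on the remaining intervals. It is $1$-Lipschitz, positive, and integrable on $[0,\infty)$.

The iterates increase to infinity in steps of length at most $1$. For $j\ge1$ they enter $[4j+2,4j+3]$ in its left half, and so need at least $2^{j^2-1}$ steps to leave it. They later visit $[4j+4,4j+5]$, where $(F')^2=4^{-j-1}$.
\end{proof}

We now consider arbitrary algorithms. An active agent reads the delayed states of its in-neighbors, makes one oracle call at points of its choice, and updates its state by any measurable rule. States may have any size, and they contain the decision variables. The agents may share a random seed and make one call each at initialization. The oracle returns gradients only, and no horizon is given.

\begin{theorem}\label{th:lower}
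Consider the problems satisfying Assumption~\ref{as:problem} with $n=1$, $f_1=\dots=f_m$ and exact gradients. Let $Q_p(k)$ be the supremum of $\|U^k\|_p$ over these problems and over the schedules specified below. There is an absolute constant $c>0$ such that the following hold for every $p\ge1$.
\begin{enumerate}
\item[(a)] Fix any graph with $m\ge2$ and any one schedule, even one known to the agents. Every algorithm satisfies
\[
\limsup_{k\to\infty}\,(k\log k)^{1/p}Q_p(k)\ge cL\Delta .
\]
For a deterministic algorithm, $Q_1(k)$ does not tend to zero.
\item[(b)] Let $4\le\delta\le m$, $T\ge16m$ and $D\ge0$. There are a graph of diameter at most $\delta$ and two schedules obeying Assumption~\ref{as:alg} such that every algorithm that observes neither the global counter nor the delays satisfies
\[
\limsup_{k\to\infty}\Big(\frac{k\log k}{\tau}\Big)^{1/p}Q_p(k)\ge cL\Delta .
\]
\end{enumerate}
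\end{theorem}
\begin{proof}
\emph{Step 1: the functions.} For $\varepsilon\in(0,1)$ put $\Lambda=12+(5-\varepsilon^2)/\varepsilon\ge4/\varepsilon$, and define
\[
\psi(d)=\begin{cases}3-d,&0\le d\le4,\\ -1,&4\le d\le5,\\ \min\{d-6,-\varepsilon\},&d\ge5.\end{cases}
\]
Let $\kappa=\sqrt{\Delta/(9L)}$ and $\bar u=L^2\kappa^2=L\Delta/9$. For $z\in[0,\Lambda)$, let $d(x)$ be the distance from $x/\kappa-z$ to $\Lambda\mathbb Z$, and define $F$ by $F'(x)=L\kappa\,\psi(d(x))$.

This derivative is $L$-Lipschitz. The integral of $\psi(|y|)$ over $[-6,6]$ is $5-\varepsilon^2$, so its integral over $[-\Lambda/2,\Lambda/2]$ is zero. Its positive part has integral $9$. Hence $F$ is periodic, with oscillation at most $9L\kappa^2=\Delta$.

Give $x$ the label $1$ if $d(x)\le4$, and the label $0$ otherwise. A point with label $0$ has $F'(x)^2\ge\bar u\varepsilon^2$. If $U^k<\bar u$, no agent has $d\in[4,5]$, and the values of $d$ at any two agents differ by less than $1$. Therefore
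\begin{equation}\label{eq:label}
U^k<\bar u\quad\Longrightarrow\quad\text{all agents have the same label at index $k$.}
\end{equation}

Let $\beta(k)$ be the supremum of $\Prob(U^{k'}\ge\bar u)$ over $k'\ge k$ and over the problems and schedules under consideration. In Steps 2 and 3 we find an integer $H\ge1$, a schedule, an agent $j$ and indices $k(i)\in[iH,2iH]$ with the following property. On each of the functions above, the label $\chi_i$ of $x_j^{k(i)}$ satisfies
\begin{equation}\label{eq:switch}
\Prob(\chi_i\ne\chi_{i+1})\le2\beta(iH)\qquad\text{for all }i\ge4 .
\end{equation}

\emph{Step 2: one schedule.} For (a), take $H=1$, $k(i)=i$ and any agent $j$. Some agent is inactive in iteration $i$ and keeps its label. By~\eqref{eq:label}, $\chi_i\ne\chi_{i+1}$ forces $U^i\ge\bar u$ or $U^{i+1}\ge\bar u$. This proves~\eqref{eq:switch}.

\emph{Step 3: two indistinguishable schedules.} For (b), arrange agents $1,\dots,\delta-1$ in a directed path, and let $\mathcal V_0$ contain the remaining agents. Add edges from every agent of $\mathcal V_0$ to agent $1$, and from agent $\delta-1$ to every agent of $\mathcal V_0$. The diameter is at most $\delta$. Put
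\[
P=\lfloor T/16\rfloor\ge m,\qquad h=\max\{1,\lfloor D/T\rfloor\},\qquad h_l=h\min\{l-1,\ \delta-1-l\}.
\]

Both schedules consist of slots $0,1,\dots$. A slot begins with a fixed list of $P$ activations of agents in $\mathcal V_0$, containing each of them. Then the path agents due in that slot act, in increasing order. Activation number $a\ge0$ of path agent $l$ is due in slot
\[
t_l(a)=\begin{cases}4a+2(l\bmod2)&\text{in the first schedule},\\ 4a+2(l\bmod2)-\min\{a,h_l\}&\text{in the second}.\end{cases}
\]
In both schedules,
\begin{equation}\label{eq:slots}
t_l(a+1)-t_l(a)\in\{3,4\},\qquad |t_l(a)-t_{l-1}(a)|\le h+2 .
\end{equation}
A slot has between $P$ and $2P$ iterations, so every agent acts in any $10P\le T$ consecutive iterations.

We choose the delays so that each activation reads the result of the same activation of each in-neighbor in both schedules. Edges incident to $\mathcal V_0$ have delay zero. This suffices because $h_1=h_{\delta-1}=0$. For the edges $(l-1,l)$ there are two cases.
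\begin{itemize}
\item If $D<T$, use delay zero. Here $h=1$. Let $e$ and $o$ be the even and the odd endpoint of the edge. Since $|h_e-h_o|\le1$, both schedules satisfy $t_e(a)<t_o(a)<t_e(a+1)$. The two agents therefore act in the same order in both.
\item If $D\ge T$, let activation $a$ of agent $l$ read the state left by activation $a-h-1$ of agent $l-1$, or its initial state if $a\le h$. By~\eqref{eq:slots}, this state already exists. It is replaced at activation $\max\{a-h,0\}$, which takes place in a slot no earlier than $t_l(a)-5h-2$. The required delay is thus at most $2P(5h+3)\le hT\le D$. Reading the state at its latest available index makes the indices nondecreasing.
\end{itemize}
By induction over the activations, with the same seed each agent passes through the same sequence of states in both schedules.

Take $j=\lfloor\delta/2\rfloor$ and $H=h_jP$. Since $h\ge(T+D)/(3T)$, $j-1\ge\delta/5$ and $P\ge T/32$, we have $H\ge\tau/480$. Slot $ih_j$ starts at an index in $[iH,2iH]$ in either schedule. Let $k(i)$ be this index in the first schedule, and define $\chi_i$ in that schedule.

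For $i\ge4$, consider the start of slot $ih_j$. Agent $1$ has the same label in both schedules. Agent $j$ has label $\chi_i$ in the first. In the second it is exactly $h_j$ slots ahead, so it has label $\chi_{i+1}$. If $\chi_i\ne\chi_{i+1}$, agents $1$ and $j$ therefore disagree in one of the schedules. Now~\eqref{eq:label} gives~\eqref{eq:switch}.

\emph{Step 4: a late switch is necessary.} Let $i_0\ge2m+2$ and $\varepsilon=1/(72i_0H)$. Consider the run in which every oracle answer is $-L\kappa\varepsilon$. Its query points before index $k(i_0)$, together with $x_j^{k(i_0)}$, number at most $3k(i_0)\le6i_0H$. They do not depend on $z$.

For $z$ uniform on $[0,\Lambda)$, each of these points has $d<6$ with probability $12/\Lambda\le3\varepsilon$. If none does, the run on $F$ agrees with this run up to $k(i_0)$, and $\chi_{i_0}=0$. Hence some fixed $z$ has $\Prob(\chi_{i_0}=1)\le1/4$.

Suppose that $i_1>i_0$ satisfies
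\begin{equation}\label{eq:late}
Q_1(k(i_1))\le\bar u\varepsilon^2/4 .
\end{equation}
Markov's inequality gives $\Prob(\chi_{i_1}=0)\le1/4$. The label then changes with probability at least $1/2$, and~\eqref{eq:switch} yields
\begin{equation}\label{eq:sum}
\sum_{i=i_0}^{i_1-1}\beta(iH)\ge\frac14 .
\end{equation}

\emph{Step 5: conclusion.} Suppose that the algorithm is deterministic and $Q_1(k)\to0$. Then $\beta(k)=0$ for all large $k$, while~\eqref{eq:late} can be met for every $i_0$. This contradicts~\eqref{eq:sum}.

For a general algorithm, suppose that $Q_p(k)^p\le\alpha\bar u^pH/(k\log k)$ for all large $k$. Then $\beta(iH)\le\alpha/(i\log i)$ for large $i$. With $i_1=\lceil i_0^{3p}\rceil$ we have $Q_1(k(i_1))\le\bar u\alpha^{1/p}i_0^{-3}$, so~\eqref{eq:late} holds for large $i_0$. Letting $i_0\to\infty$ in~\eqref{eq:sum} gives $\alpha\log(3p)\ge1/4$. Therefore
\[
\limsup_{k\to\infty}\ k\log k\;Q_p(k)^p\ge\frac{(L\Delta/9)^pH}{4\log(3p)} .
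\]
Both bounds follow, because $(1920\log(3p))^{1/p}$ is bounded for $p\ge1$.
\end{proof}

The remaining term of Theorem~\ref{th:conv} is matched by~\cite[Theorem~3]{arjevani}, which states the following. There are absolute constants $c,c'>0$ such that, for $\varepsilon\le c'\sqrt{L\Delta}$ and in sufficiently high dimension, every randomized single-agent method needs at least $cL\Delta\sigma^2\varepsilon^{-4}$ calls on some Case~I problem to produce a point with $\E\|\nabla F\|\le\varepsilon$. On some Case~II problem it needs at least $cL\Delta\sigma\varepsilon^{-3}$ calls.

\begin{corollary}\label{co:opt}
Let $m\ge2$ and $\sigma>0$. Consider bounds on $\|U^k\|_p$ that hold for all large $k$, uniformly over all dimensions and over the problems and schedules of Assumptions~\ref{as:problem} and~\ref{as:alg}. The best attainable order is
\[
k^{-\theta}\quad\text{if }1\le p\le1/\theta,\qquad\qquad (k\log k)^{-1/p}\quad\text{if }p>1/\theta .
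\]
For $p<1/\theta$, the whole term $R(k)$ is optimal up to a constant depending on $p$, provided in Case~II that $\sigma^2\le L\Delta$. For $p>1/\theta$, the same holds for the factor $L\Delta\tau^{1/p}$ in the parameter range of Theorem~\ref{th:lower}(b).
\end{corollary}
\begin{proof}
Theorem~\ref{th:conv} gives the upper bounds, and Theorem~\ref{th:lower} gives the lower bounds for $p>1/\theta$. For the others, use the complete graph. Let $f_1=0$, and give every other agent the hard function $f$ and oracle of~\cite{arjevani}, so that $F=(1-1/m)f$. Use a schedule of period $T$ in which each of these agents acts once per period and agent $1$ takes the remaining iterations.

By index $k\ge T$, at most $3mk/T$ calls to the oracle of $f$ have been made, and one agent can simulate the whole network. For large $k$, the cited theorem therefore bounds $\|U^k\|_p\ge(\E\|\nabla F(\x_1^k)\|)^2$ from below by an absolute multiple of $\sigma\sqrt{L\Delta T/(mk)}$ in Case~I, and of $(\sigma L\Delta T/(mk))^{2/3}$ in Case~II. Comparison with~\eqref{eq:R} completes the proof.
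\end{proof}

\section{Conclusion}
The ergodic guarantee of~\cite{kmjs} can be replaced by a bound on stationarity and consensus at every iteration, at the optimal rate, provided that the algorithm is randomized. Asynchrony leaves the exponent unchanged for moments of order up to $1/\theta$. For higher moments the agents' inability to move simultaneously dominates the gradient noise, and the optimal rate is $(\tau/(k\log k))^{1/p}$. We do not know whether these rates can be attained with a bounded number of stored vectors per agent, or against schedules that adapt to the agents' random choices.

\end{document}
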